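\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\Difr}{$p$-\textsc{Difr}}
\newcommand{\df}{\mathit{def}_p}
\newcommand{\tw}{\mathit{tw}}
\newcommand{\eps}{\varepsilon}

\title{Eliminating Illusion in Minor-Free Networks:\\
Under Weak ETH, the Square-Root Phenomenon\\ Holds Without $K_{3,3}$ but Fails Without $K_5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a directed network of red and blue agents, an agent is under $p$-illusion if less than a $p$ fraction of its out-neighbors are blue. Jana and Roy introduced the problem of removing all such illusions with the fewest recolorings, and studied it with the number $m$ of agents under illusion as a parameter. We ask how far the dependence on $m$ can be lowered on sparse networks. We give an algorithm running in time $2^{O(m)}n^{O(1)}$ on $n$-vertex networks excluding any fixed minor. We give another running in time $2^{O(\sqrt m\log m)}n^{O(1)}$ on planar networks, on $K_{3,t}$-minor-free networks for fixed $t$, and on such networks with a fixed number of added vertices.

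Our main result is that this square root does not extend to $K_5$-minor-free networks. For every rational $p\in(0,1)$ and every $\eps>0$, a running time of $2^{O(m^{1-\eps})}n^{O(1)}$ on these networks would refute Weak ETH, the hypothesis that \textsc{3-SAT} on $N$ variables needs time $2^{N^{1-o(1)}}$. Unconditionally, we construct $K_5$-minor-free networks with $2^{O(\sqrt m)}$ vertices for which the convex hull of the solutions has extension complexity $2^{\Omega(m/\log^2 m)}$.
\end{abstract}

\section{Introduction}

People estimate how common an opinion is from the few people they observe, and this estimate can be wrong for many of them at once. This is the majority illusion of Lerman, Yan and Wu~\cite{LYW}. One remedy is to persuade some agents to change their opinion. Fioravantes et al.~\cite{Fio} studied the cost of this remedy in undirected networks. Jana and Roy~\cite{JR} extended it to directed networks and to an arbitrary rational threshold $p\in(0,1)$. In their model, a vertex is \emph{under $p$-illusion} if less than a $p$ fraction of its out-neighbors are blue.

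\begin{tcolorbox}[colback=gray!10,colframe=black,boxrule=0.4pt]
\textsc{Directed $p$-Illusion-Free Recoloring} (\Difr):\\
\textbf{Input:} An $n$-vertex directed graph $G$, a red/blue coloring $f$, and an integer $k$.\\
\textbf{Question:} Can at most $k$ vertices be recolored so that no vertex is under $p$-illusion?
\end{tcolorbox}

Jana and Roy solve the problem in time $(2D)^{O(\tw)}n^{O(1)}$, where $\tw$ is the treewidth and $D$ is the largest number of blue out-neighbors that a vertex lacks. They also state a running time of $2^{m\log m}n^{O(1)}$, where $m$ is the number of vertices under $p$-illusion. Much of their paper concerns grids and planar networks, so it is natural to ask what sparsity does to the dependence on $m$.

The usual answer is a square root in the exponent. For many problems it appears on planar graphs and persists on much larger minor-closed classes~\cite{DFHT}. The $K_5$-minor-free graphs are among the mildest such extensions, because they are glued from planar graphs and one fixed graph along at most three vertices. We show that, under Weak ETH, this gluing already destroys the square root for \Difr.

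\subsection{Our Contribution.}
Recent work refutes the Exponential Time Hypothesis; see~\cite{Gas} and the preprints cited there. Our running-time lower bounds therefore assume only \emph{Weak ETH}~\cite{MIT}, also called Almost-ETH. It states that \textsc{3-SAT} on $N$ variables has no $2^{O(N^{1-\eps})}$-time algorithm for any $\eps>0$.

\textbf{Graph Classes.} Our main result, Theorem~\ref{thm:main}, turns a formula of size $s$ into a $K_5$-minor-free network with $2^{O(\sqrt{s\log s})}$ vertices, of which only $O(s\log s)$ are under illusion. The network is a bipartite DAG in which no agent influences more than three others. Together with two algorithms, this determines the best exponent of $m$, under Weak ETH, whenever the excluded minor is complete or complete bipartite. Factors $n^{O(1)}$ are omitted in the table.

\begin{center}
\begin{tabular}{lll}
\toprule
Excluded minor & Achievable & Impossible under Weak ETH\\
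\midrule
$K_r$ ($r\le4$), $K_{a,b}$ ($a\le2$) & polynomial & \\
$K_{3,b}$ ($b\ge3$) & $2^{O(\sqrt m\log m)}$ (Cor.~\ref{cor:apex}) & $2^{O(m^{1/2-\eps})}$ (Cor.~\ref{cor:trade})\\
$K_r$ ($r\ge5$), $K_{a,b}$ ($a,b\ge4$) & $2^{O(m)}$ (Thm.~\ref{thm:single}) & $2^{O(m^{1-\eps})}$ (Cor.~\ref{cor:lower})\\
\bottomrule
\end{tabular}
\end{center}

The first row follows from~\cite{JR}, since excluding a planar graph bounds the treewidth~\cite{RS}. The algorithm in the second row also covers every fixed surface, and it tolerates a fixed number of additional vertices with arbitrary neighborhoods.

\textbf{Parameters.} The last two rows differ in the \emph{thickness} of the network: the least $\mu\ge1$ such that any three vertices under illusion have at most $\mu$ common red out-neighbors. Fix $0\le\beta\le1/2$. On $K_5$-minor-free networks of thickness at most $2^{m^\beta}$, the best running time under Weak ETH is $2^{m^{1/2+\beta\pm o(1)}}n^{O(1)}$ (Corollary~\ref{cor:trade} and Theorem~\ref{thm:sub}).

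\textbf{Linear Programs.} Jana and Roy approach the parameter $m$ through an integer linear program (ILP). We prove, without any hypothesis, that on some $K_5$-minor-free networks with $2^{O(\sqrt m)}$ vertices every linear description of its integer hull has $2^{\Omega(m/\log^2m)}$ inequalities, even with auxiliary variables (Corollary~\ref{cor:xc}).

\textbf{Values of $p$.} All results hold for each fixed rational $p\in(0,1)$, including majority illusion. They also hold in the undirected model.

\subsection{Related Works.}
The undirected problem is NP-hard on planar graphs and XNLP-hard parameterized by pathwidth~\cite{Fio}. Related domination problems are XALP-complete parameterized by outerplanarity~\cite{BS}. Vector domination on planar graphs can be solved in time $2^{O(\sqrt k\log k)}n^{O(1)}$~\cite{IOU}. This does not give our planar algorithm, and neither does the treewidth algorithm of~\cite{JR} alone, because $k$ and $D$ are not bounded in terms of $m$.

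The problem is a form of \textsc{Set Multicover} with $m$ elements, and hence an ILP with $m$ rows and bounded variables. For arbitrary matrices, see the algorithms in~\cite{EW,RW,CMZ,DRW} and the reduction in~\cite{KPW}. The bound $2^{m\log m}$ in~\cite{JR} is taken from a solver for programs without upper bounds on the variables~\cite{JanR}, and we do not rely on it. On minor-free networks, $2^{O(m\log m)}n^{O(1)}$ follows from the binary-digit algorithm of Rohwedder and W\k{e}grzycki~\cite[Theorem~6]{RW}. Our Theorem~\ref{thm:single} uses their method with a finer count of states.

The closest lower bound we know is due to Marx, Pilipczuk and Pilipczuk~\cite{MPP}. Their reduction rules out the square root for planar \textsc{Steiner Tree} parameterized by the number of terminals. We borrow their idea of sending many bits through one crossing. Building large integers by repeated doubling is standard in ILP hardness proofs; see, for example,~\cite{RW}. Our variable gadget is the cycle of~\cite{JR} with each red vertex replaced by many copies. On the algorithmic side we use the proximity argument of Cook et al.~\cite{CGST}, and circuit bounds of the kind developed in~\cite{Apr,LL} for totally unimodular and matching matrices with extra rows.

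\section{Preliminaries}

\textbf{Notation.} Graphs have no loops, logarithms are binary, and $[t]=\{1,\dots,t\}$. Minors, planarity and treewidth refer to the underlying undirected graph. Hidden constants may depend on $p$ and on anything else declared fixed. If $v$ has out-neighborhood $N^+(v)$ and $b_v$ blue out-neighbors, its \emph{deficiency} is
\[
\df(v)=\max\{0,\lceil p|N^+(v)|\rceil-b_v\}.
\]
Let $X_p=\{v:\df(v)>0\}$ and $m=|X_p|$. Turning a blue vertex red never helps. We therefore call a set $S$ of red vertices a \emph{solution} if $|S\cap N^+(v)|\ge\df(v)$ for all $v\in X_p$.

A 3-CNF formula has one to three literals per clause, and each of its variables occurs in it. Its \emph{size} $s$ is its number of literal occurrences. Weak ETH is equivalent to the statement that \textsc{3-SAT} has no $2^{O(s^{1-\eps})}$-time algorithm for any $\eps>0$~\cite[Corollary~2.3]{MIT}.

\subsection{Structural Properties.}
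The first observation lets us prescribe deficiencies. The second controls minors.

\begin{observation}\label{obs:pad}
Suppose that $v$ has $r$ out-neighbors, all red, and let $d\ge0$ be an integer. Giving $v$ a suitable set of $O(r+d)$ new private out-neighbors makes $\df(v)=d$.
\end{observation}
\begin{proof}
Consider $\lceil p|N^+(v)|\rceil-b_v$, which starts at $\lceil pr\rceil$. A new red out-neighbor raises it by $0$ or $1$, and $\lceil d/p\rceil$ of them raise it to at least $d$. A new blue out-neighbor lowers it by $0$ or $1$, and $\lceil pr/(1-p)\rceil$ of them lower it to at most $0$. So one of the two processes meets the value $d$.
\end{proof}

\begin{observation}\label{obs:minor}
Let $v$ be a vertex of an undirected graph $F$ whose neighbors form a clique of at most three vertices. Every minor of $F$ with minimum degree at least four is a minor of $F-v$. Moreover, $\tw(F)\le\max\{3,\tw(F-v)\}$.
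\end{observation}
\begin{proof}
In a model of such a minor, $\{v\}$ cannot be a branch set. A branch set containing $v$ therefore contains a neighbor $v'$ of $v$. Since $v'$ is adjacent to all other neighbors of $v$, removing $v$ preserves the connectivity of this branch set and all its adjacencies. For the second claim, some bag of a tree decomposition of $F-v$ contains the clique. Attach to it a new bag consisting of the clique and $v$.
\end{proof}

\section{Hardness Reductions}

\subsection{Hardness of \texorpdfstring{\Difr}{p-Difr} on \texorpdfstring{$K_5$}{K5}-Minor-Free Networks}

\begin{theorem}\label{thm:main}
Fix a rational $p\in(0,1)$. Given a 3-CNF formula $\varphi$ of size $s\ge2$ and an integer $w\in[s]$, one can construct in time $2^{O(w)}s^{O(1)}$ an instance $(G,f,k)$ of \Difr\ with the following properties.
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item $G$ is a bipartite DAG with in-degrees at most three, and blue is the strict majority. Every minor of $G$ with minimum degree at least four is planar. In particular, $G$ has no $K_5$ minor and no $K_{4,4}$ minor.
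\item We have $s\log s\le m=O\bigl(s\log s+(s\log s/w)^2\bigr)$. Out-degrees are $O(2^w)$, the number of vertices is $O(2^wm)$, and the treewidth is $O(\sqrt m)$.
\item Every solution has at least $k$ vertices. Each variable of $\varphi$ has a designated red vertex, and the $0/1$ patterns that solutions of size $k$ induce on these vertices are exactly the satisfying assignments of $\varphi$.
\end{enumerate}
\end{theorem}

A direct drawing of $\varphi$ may have about $s^2$ crossings. We instead pack $w$ bits into one integer, and pay for a crossing of two integers with a constant number of vertices under illusion. An integer is stored as the number of recolored vertices in a large set of twins. Each such set is observed by at most three agents, which is what keeps $K_5$ out.

We pass through an intermediate problem. A \emph{covering system} has integer variables $x\in\{0,\dots,u_x\}$, with \emph{bounds} $u_x\ge1$. The \emph{literals} of $x$ are $x$ and $\bar x=u_x-x$. Every constraint is an inequality
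\[
\ell_1+\dots+\ell_r\ge d,\qquad 1\le r\le4,\quad d\in\{0,\dots,4U\},
\]
where the $\ell_i$ are literals, possibly repeated, and $U$ is the largest bound. Every variable occurs in some inequality. The \emph{incidence graph} is the bipartite multigraph on variables and inequalities with one edge per literal occurrence. The \emph{size} of the system is the number of edges.

A homogeneous inequality whose integer coefficients have absolute values summing to at most four can be put in this form by substituting $-x=\bar x-u_x$. We do so without comment, and we write an equation for a pair of opposite inequalities.

\begin{lemma}\label{lem:pack}
Given $\varphi$ and $w$, one can construct in polynomial time a covering system of size $O(s\log s)$, with at least $s\log s$ variables and largest bound $2^w$, together with a drawing of its incidence graph with $O(s\log s+(s\log s/w)^2)$ crossings. Restricted to certain variables of bound $1$, its solutions are exactly the satisfying assignments of $\varphi$.
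\end{lemma}

\begin{proof}
Let $L=\lceil\log s\rceil$, and give the variables of $\varphi$ distinct $L$-bit indices. For $i\in[L]$ and $c\in\{0,1\}$, let $O_{i,c}$ be the set of literal occurrences whose variable has $c$ as the $i$th least significant bit of its index.

We define orders $\pi_0,\dots,\pi_L$ of the $s$ occurrences. The order $\pi_0$ lists them clause by clause. The order $\pi_i$ lists $O_{i,0}$ and then $O_{i,1}$, each in the order inherited from $\pi_{i-1}$. This is radix sort, so the occurrences of each variable are consecutive in $\pi_L$.

The set $O_{i,c}$ is ordered in the same way by $\pi_{i-1}$ and $\pi_i$. Cut it, in this order, into consecutive \emph{blocks} of $w$ occurrences, the last possibly shorter. Pass $i$ has at most $s/w+2\le3s/w$ blocks.

\textbf{Construction.} For $0\le j\le L$ and each occurrence $o$, create a variable $y_{j,o}$ of bound $1$. It stands for the truth value of the variable of $o$. Add the following constraints.
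\begin{enumerate}[label=(\roman*)]
\item For each clause, the sum of $y_{0,o}$ over its positive occurrences and $\bar y_{0,o}$ over its negative occurrences is at least $1$.
\item If $o$ and $o'$ are occurrences of the same variable that are consecutive in $\pi_L$, then $y_{L,o}=y_{L,o'}$.
\item For each block $Q$ of pass $i$ and each $j\in\{i-1,i\}$, let $o_1,\dots,o_t$ be the shortest interval of $\pi_j$ containing $Q$. Create new variables $z_1,\dots,z_t$ of bound $2^w$, called \emph{registers}. Require $z_1=y_{j,o_1}$ and, for $2\le r\le t$,
\[
z_r=\begin{cases}2z_{r-1}+y_{j,o_r}&\text{if }o_r\in Q,\\ z_{r-1}&\text{otherwise.}\end{cases}
\]
Denote the last register $z_t$ by $z(Q,j)$.
\item For each block $Q$ of pass $i$, require $z(Q,i-1)=z(Q,i)$.
\end{enumerate}

\textbf{Correctness.} For any values of the $y$ variables, (iii) determines the registers uniquely, and their values are less than $2^w$. The binary digits of $z(Q,j)$ are the values $y_{j,o}$ for $o\in Q$, in an order that is the same for $j=i-1$ and $j=i$. Hence (iv) holds exactly when $y_{i-1,o}=y_{i,o}$ for all $i$ and $o$. Given this, (ii) says that all occurrences of a variable agree, and (i) says that the resulting assignment satisfies $\varphi$. For each variable of $\varphi$, we designate $y_{0,o}$ for one of its occurrences $o$.

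\textbf{Drawing.} Arrange \emph{cells} $(j,o)$ along a line, first by $j$ and then by $\pi_j$. Put $y_{j,o}$ in cell $(j,o)$. Put the register $z_r$ of (iii), with its defining equation, in cell $(j,o_r)$. Put each remaining inequality in the cell of one of its variables.

For fixed $i$, $c$ and $j$, the intervals belonging to the blocks of $O_{i,c}$ are disjoint. So a cell contains at most four registers. It follows that each cell contains $O(1)$ vertices of the incidence graph, each of degree $O(1)$, and that the size is $O(sL)$. Call an edge \emph{long} if it belongs to a constraint of type (iv). There are $O(sL/w)$ long edges. Every other edge joins cells at distance at most two.

Place the vertices on the line cell by cell. Draw the edges as arcs above it, with parallel edges nested and no three edges crossing at one point. Two edges cross once if their ends strictly interleave, and otherwise they do not cross. An edge that is not long passes over $O(1)$ vertices, so it is crossed $O(1)$ times. The long edges cross each other $O((sL/w)^2)$ times.
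\end{proof}

Next we remove the crossings. The gadget is a one-sided integer version of the classical crossover made of three exclusive-or gates.

\begin{lemma}\label{lem:cross}
Suppose that a covering system of size $\sigma$ and largest bound $U$ is drawn with $c$ crossings, each between two distinct edges. One can construct in polynomial time a covering system of size $\sigma+13c$ and largest bound at most $2U$ whose incidence graph is planar. The old variables keep their bounds, and the restrictions of the new solutions to them are exactly the old solutions.
\end{lemma}

\begin{proof}
We remove one crossing at a time, maintaining that each crossed edge belongs to a variable of bound at most $U$. Let the two crossing edges be occurrences of literals $\ell$ and $\ell'$, whose variables have bounds $u$ and $u'$. Create variables $x,x'$ of bound $u$, variables $y,y'$ of bound $u'$, and a variable $z$ of bound $u+u'$. Add the inequalities
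\begin{equation}\label{eq:cross}
x\le\ell,\qquad y\le\ell',\qquad z\le x+y,\qquad x'+y\le z,\qquad x+y'\le z,
\end{equation}
which have $13$ literal occurrences. Replace the two crossing occurrences of $\ell$ and $\ell'$ by $x'$ and $y'$, respectively.

\textit{Forward Direction.} An old solution extends by $x=x'=\ell$, $y=y'=\ell'$ and $z=\ell+\ell'$.

\textit{Backward Direction.} From \eqref{eq:cross} we get $x'\le z-y\le x\le\ell$ and $y'\le z-x\le y\le\ell'$. Restoring $\ell$ and $\ell'$ can only increase the left-hand sides of the modified inequalities, so the old system is satisfied.

Figure~\ref{fig:cross}, or its mirror image, draws the gadget without crossings in a small disk around the old crossing. The edges leaving the disk belong to variables of bound $u$ or $u'$, so the invariant is preserved.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,font=\small,
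 v/.style={circle,draw,minimum size=6mm,inner sep=0pt},
 c/.style={rectangle,draw,fill=gray!40,minimum size=2.5mm,inner sep=0pt}]
\node[v] (z) at (0,0) {$z$};
\node[v] (x) at (-1.8,0) {$x$};  \node[v] (xx) at (1.8,0) {$x'$};
\node[v] (y) at (0,1.6) {$y$};   \node[v] (yy) at (0,-1.6) {$y'$};
\node[c] (a) at (-0.9,0.8) {};   \node[c] (b) at (0.9,0.8) {};
\node[c] (d) at (-0.9,-0.8) {};
\node[c] (e) at (-2.8,0) {};     \node[c] (g) at (0,2.4) {};
\draw (x)--(a)--(y)--(b)--(xx) (x)--(d)--(yy) (z)--(a) (z)--(b) (z)--(d);
\draw (x)--(e)--(-3.6,0) node[left] {$\ell$};
\draw (y)--(g)--(0,2.9) node[above] {$\ell'$};
\draw (xx)--(2.9,0) node[right] {replaces $\ell$};
\draw (yy)--(0,-2.4) node[below] {replaces $\ell'$};
\end{tikzpicture}
\caption{The crossing gadget. Squares are the five inequalities of \eqref{eq:cross}.}
\label{fig:cross}
\end{figure}

\begin{lemma}\label{lem:net}
From a covering system of size $\sigma$ and largest bound $U$ with a planar incidence graph, one can construct in time $(\sigma U)^{O(1)}$ an instance $(G,f,k)$ satisfying (P1) and the following.
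\begin{enumerate}[label=(\alph*),noitemsep]
\item We have $2\sigma\le m\le3\sigma$. Out-degrees are $O(U)$, the number of vertices is $O(\sigma U)$, and the treewidth is $O(\sqrt\sigma)$. If $U=1$, then $G$ is planar.
\item Every solution has at least $k$ vertices. Each variable $x$ has a set $W_x$ of $u_x$ red vertices such that the vectors $(|S\cap W_x|)_x$, over solutions $S$ of size $k$, are exactly the solutions of the system.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a planar embedding of the incidence graph.
\begin{enumerate}[label=(\roman*)]
\item Let $x$ be a variable, with incident edges $e_1,\dots,e_t$ in cyclic order. Create disjoint \emph{bundles} $W_1,W_1',\dots,W_t,W_t'$ of $u_x$ red vertices each. Write $W_{t+1}=W_1=W_x$. For each $i\in[t]$, create two blue \emph{controllers}, one pointing to all of $W_i\cup W_i'$ and one pointing to all of $W_i'\cup W_{i+1}$. Both have \emph{demand} $u_x$.
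\item For each inequality, create a blue vertex whose demand is the right-hand side. For each edge of the inequality, say the edge $e_i$ of the variable $x$, let this vertex point to all of $W_i$ if the literal is $x$, and to all of $W_i'$ if it is $\bar x$.
\item Call the blue vertices created so far \emph{sources}. By Observation~\ref{obs:pad}, give each source $O(U)$ private out-neighbors, called \emph{leaves}, so that its deficiency equals its demand. Finally, add isolated blue vertices until blue is the strict majority.
\end{enumerate}
Set $k=\sum_x\deg(x)\,u_x$, where $\deg(x)$ is the degree of $x$ in the incidence graph.

Every edge goes from a source to a vertex without out-neighbors, and in-degrees are at most three. Only sources can be under illusion. There are $2\sigma$ controllers, all under illusion, and at most $\sigma$ other sources. This gives the bounds on $m$, the out-degrees and the number of vertices.

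\textbf{Properties of $G$.} Keep only the sources and one vertex from each bundle. The resulting graph arises from the incidence graph by expanding each variable into a cycle that receives its edges in their cyclic order. It is therefore planar. If $U=1$, then $G$ differs from it only by leaves and isolated vertices, so $G$ is planar.

In this planar graph the bundle vertices are independent and have degree two or three. Replace each of them by an edge or a triangle on its neighbors, drawn alongside the deleted edges. We obtain a planar graph $G_0$ on the sources, which has treewidth $O(\sqrt\sigma)$. Every other vertex of $G$ is adjacent only to sources, and its neighbors form a clique of at most three vertices in $G_0$. Now apply Observation~\ref{obs:minor} to the union of $G$ and $G_0$, deleting these other vertices one at a time. It shows that $\tw(G)=O(\sqrt\sigma)$, and that each minor of $G$ with minimum degree at least four is a minor of $G_0$, hence planar.

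\textit{Forward Direction.} Given a solution of the system, recolor $x$ vertices in each bundle $W_i$ and $u_x-x$ vertices in each bundle $W_i'$ of the variable $x$. This recolors $k$ vertices. Each controller sees exactly its demand, and the vertex of each inequality sees the value of its left-hand side.

\textit{Backward Direction.} Let $S$ be any solution. The demands of the controllers sum to $2k$. A bundle vertex is seen by exactly two controllers, and a leaf by at most one. Thus $|S|\ge k$. If $|S|=k$, then $S$ contains no leaf and each controller sees exactly its demand. For the bundles of a variable $x$, this means
\[
|S\cap W_i|+|S\cap W_i'|=u_x=|S\cap W_i'|+|S\cap W_{i+1}|\qquad(i\in[t]).
\]
Assign to $x$ the value $|S\cap W_1|$. Then $|S\cap W_i|=x$ and $|S\cap W_i'|=\bar x$ for all $i$. The demands of the remaining sources now say that all inequalities hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
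Lemmas~\ref{lem:pack} and~\ref{lem:cross} give a planar covering system with $U\le2^{w+1}$ and size $\sigma$ satisfying $s\log s\le\sigma=O(s\log s+(s\log s/w)^2)$. Apply Lemma~\ref{lem:net}. Part (a) gives (P2). The designated variables have bound $1$, so their sets $W_x$ are single vertices, and part (b) gives (P3).
\end{proof}

If we forget the orientations in $G$, each source keeps its neighborhood, and every other vertex has only blue neighbors. The solutions are therefore unchanged, and the lower bounds below also hold in the undirected model of~\cite{Fio}.

\subsection{Lower Bounds on the Running Time}

\begin{corollary}\label{cor:lower}
Assume Weak ETH, and fix a rational $p\in(0,1)$ and $0<\eps\le1/2$. Then \Difr\ cannot be solved in time
\[
2^{O(m^{1-\eps})}\cdot n^{O(m^{1/2-\eps})},
\]
even on bipartite DAGs of in-degree at most three that exclude both $K_5$ and $K_{4,4}$ as minors.
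\end{corollary}
\begin{proof}
Let $T=s\log s$, and apply Theorem~\ref{thm:main} with $w=\lceil\sqrt T\rceil\le s$. Then $m=\Theta(T)$, and both $n$ and the construction time are $2^{O(\sqrt T)}$. The assumed algorithm would decide $\varphi$ in time $2^{O(T^{1-\eps})}\le2^{O(s^{1-\eps/2})}$.
\end{proof}

Both exponents are best possible, since Section~\ref{sec:alg} gives the running times $2^{O(m)}n^{O(1)}$ and $n^{O(\sqrt m)}$ on these networks. The hard instances also have $D\le n$ and $\tw=O(\sqrt m)$. So, under Weak ETH, the exponent $O(\tw)$ in the algorithm of Jana and Roy cannot be lowered to $\tw^{1-\eps}$ on them, even at the price of an extra factor $2^{m^{1-\eps}}$.

Varying $w$ gives a lower bound for each level of thickness.

\begin{corollary}\label{cor:trade}
Assume Weak ETH, and fix a rational $p\in(0,1)$, $0\le\beta\le1/2$ and $0<\eps\le1/2$. Then \Difr\ cannot be solved in time $2^{O(m^{1/2+\beta-\eps})}n^{O(1)}$ on $K_5$-minor-free networks of thickness at most $2^{m^\beta}$. For $\beta=0$, this holds on planar networks.
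\end{corollary}
\begin{proof}
First let $\beta>0$. Put $T=s\log s$, define $M\ge T$ by $M^{1/2+\beta}=T$, and take $w=\lceil M^\beta\rceil\le s$. Since $T/w\le\sqrt M$, Theorem~\ref{thm:main} gives $O(M)$ vertices under illusion. The thickness is at most the largest out-degree, which is $O(2^w)$.

Add isolated edges from a new blue vertex to a new red vertex, increasing $k$ by one for each, until $m=\lceil CM\rceil$. For a large enough constant $C$, the thickness is now at most $2^{m^\beta}$. Both $n$ and the construction time are $2^{O(M^\beta)}$. The assumed algorithm would decide $\varphi$ in time $2^{O(M^{1/2+\beta-\eps})}\le2^{O(T^{1-\eps})}$.

For $\beta=0$, Lichtenstein's reduction~\cite{Lic} gives an equisatisfiable 3-CNF formula of size $O(s^2)$ with a planar incidence graph. This is a covering system with $U=1$. Lemma~\ref{lem:net} turns it into a planar network with $m,n=O(s^2)$. Its thickness is at most two, because it contains no $K_{3,3}$. The assumed algorithm would decide $\varphi$ in time $2^{O(s^{1-2\eps})}s^{O(1)}$.
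\end{proof}

\subsection{An Unconditional Lower Bound for Linear Programs}

Let $P(G,f)$ be the convex hull of the incidence vectors of all solutions. This is the integer hull of the ILP in~\cite{JR}. The \emph{extension complexity} of a polytope is the least number of facets of a polytope that projects onto it. It does not increase on passing to a face or a projection.

\begin{corollary}\label{cor:xc}
For each rational $p\in(0,1)$ and infinitely many $m$, there is a $K_5$-minor-free network with $2^{O(\sqrt m)}$ vertices, $m$ of them under $p$-illusion, for which $P(G,f)$ has extension complexity $2^{\Omega(m/\log^2m)}$.
\end{corollary}
\begin{proof}
G\"o\"os, Jain and Watson~\cite[Theorem~1 and the remark after it]{GJW} construct $N$-vertex graphs of bounded degree whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$. For such a graph, take a clause $\bar x_u\vee\bar x_v$ for each edge and a clause $x_v\vee\bar x_v$ for each vertex. This formula has size $s=\Theta(N)$, and its satisfying assignments are the independent sets.

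Theorem~\ref{thm:main} with $w=\lceil\sqrt{s\log s}\,\rceil$ gives $m=\Theta(N\log N)$ and $n=2^{O(\sqrt m)}$. By (P3), the solutions of size $k$ span a face of $P(G,f)$, and this face projects onto the independent set polytope. Finally, $N/\log N=\Theta(m/\log^2m)$.
\end{proof}

\section{Parameterized Algorithms}\label{sec:alg}

We now give the algorithms that match Corollaries~\ref{cor:lower} and~\ref{cor:trade}. Throughout this section, $G$ excludes a fixed graph $H$ as a minor. We assume $m\ge2$, since smaller cases are trivial. Undirected networks are covered by directing each edge both ways.

\subsection{Formulation of a Sparse ILP}

A red vertex without an in-neighbor in $X_p$ is never worth recoloring. Partition the other red vertices into \emph{classes}. Each one that belongs to $X_p$ forms its own class, and those outside $X_p$ are grouped by their set of in-neighbors in $X_p$. Let $u_j$ be the size of class $j$. For $v\in X_p$, let $d_v=\df(v)$, and let $A_{vj}$ be $1$ if $v$ points to class $j$ and $0$ otherwise. The minimum size of a solution is
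\begin{equation}\label{eq:ilp}
\min\Bigl\{\sum_jx_j:\ Ax\ge d,\ 0\le x\le u,\ x\text{ integral}\Bigr\}.
\end{equation}
This program is feasible, as $x=u$ shows. The next lemma uses a standard count of neighborhoods in sparse graphs; compare~\cite{Gaj}.

\begin{lemma}\label{lem:sparse}
The matrix $A$ has $O(m)$ columns and $O(m)$ nonzero entries. Its row-column incidence graph has treewidth $O(\sqrt m)$.
\end{lemma}
\begin{proof}
An $H$-minor-free simple graph on $N$ vertices has at most $c_HN$ edges, for a constant $c_H$~\cite{Mad}, and has treewidth $O(\sqrt N)$~\cite{AST}.

Choose a representative of each class outside $X_p$. Start with the edgeless graph $J$ on $X_p$, and inspect the representatives in turn. If the current one has two in-neighbors in $X_p$ that are not yet adjacent in $J$, join one such pair. The final graph $J$ is a minor of $G$, so at most $c_Hm$ representatives add an edge. The in-neighborhoods in $X_p$ of the others are distinct nonempty cliques of $J$. As $J$ is $2c_H$-degenerate, it has at most $4^{c_H}m$ such cliques.

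The subgraph induced by $X_p$ and the representatives thus has $O(m)$ vertices, $O(m)$ edges and treewidth $O(\sqrt m)$. Distinct nonzero entries of $A$ are distinct directed edges of this subgraph. In a tree decomposition of it, replace each vertex by its row, its column, or both. This gives a tree decomposition of the incidence graph with bags at most twice as large.
\end{proof}

\subsection{A Single-Exponential Algorithm for Minor-Free Networks}

\begin{theorem}\label{thm:single}
For every fixed graph $H$, \Difr\ on $H$-minor-free networks can be solved in time $2^{O(m)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Add slack variables to write \eqref{eq:ilp} as $Ax-y=d$ and $x+x'=u$. We must then minimize a linear cost $\gamma^{\top}z$ subject to $Cz=c$ and $z\in\mathbb Z_{\ge0}^q$. The matrix $C$ has entries in $\{0,\pm1\}$. By Lemma~\ref{lem:sparse}, it has $O(m)$ nonzero entries, and $q=O(m)$. Every feasible $z$ has entries at most $n<2^L$, where $L=\lfloor\log n\rfloor+1$.

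\textit{Algorithm.} As in~\cite{RW}, we choose one binary digit of every variable at a time. For $0\le i\le L$ and an integer vector $t$, let $F_i[t]$ be the least cost of a vector $z\in\{0,\dots,2^i-1\}^q$ with $Cz+2^it=c$, or $\infty$ if there is none. The only finite entry of $F_0$ is $F_0[c]=0$, and the optimum is $F_L[0]$. Splitting off the leading digits gives
\[
F_{i+1}[t]=\min_{e\in\{0,1\}^q}\bigl(F_i[2t+Ce]+2^i\gamma^{\top}e\bigr).
\]

\textit{Running time.} Suppose that row $r$ of $C$ has $\nu_r$ nonzero entries. If $F_i[t]$ is finite, then $|t_r-c_r/2^i|\le\nu_r$. So $F_i$ has at most $\prod_r(2\nu_r+1)\le3^{\sum_r\nu_r}=2^{O(m)}$ finite entries. We generate the finite entries of $F_{i+1}$ by trying all $2^q$ vectors $e$ with each finite entry of $F_i$.
\end{proof}

\subsection{A Subexponential Algorithm for Networks of Small Thickness}

Call a triple of vertices of $X_p$ \emph{$\mu$-thick} if its members have more than $\mu$ common red out-neighbors.

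\begin{theorem}\label{thm:sub}
Fix a graph $H$. Given an $H$-minor-free instance and an integer $\mu\ge1$ such that some $h$ vertices meet all $\mu$-thick triples, \Difr\ can be solved in time $(\mu m^{h+1})^{O(\sqrt m)}n^{O(1)}$.
\end{theorem}

Outside a few rows, every variable with a large range appears in at most two constraints. We show that this forces some optimal solution to lie close to the fractional optimum.

A \emph{circuit} of a matrix is a nonzero integer kernel vector with coprime entries and inclusion-minimal support. If an integer matrix has $q$ columns, each real vector $z$ in its kernel is a positive combination of at most $q$ circuits that \emph{conform} to $z$. This means that each nonzero entry of these circuits has the sign of the corresponding entry of $z$~\cite{Roc}. Bounds of the following type are known (compare~\cite{Apr,LL}); we include a proof for completeness.

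\begin{lemma}\label{lem:circuit}
Let $C$ be a $\{0,\pm1\}$-matrix with $q$ columns. Suppose that, outside some $h$ rows, each column has at most two nonzero entries. Then every circuit $g$ of $C$ satisfies $\|g\|_\infty\le2(h+1)!\,(2q)^h$.
\end{lemma}
\begin{proof}
First let $h=0$. Create two nodes $v^+,v^-$ for each row $v$, and one more node $o=o^+=o^-$. A column with signs $\alpha,\alpha'$ in rows $v,v'$ gives the two arcs $v^{\alpha}\to(v')^{-\alpha'}$ and $(v')^{\alpha'}\to v^{-\alpha}$, where $o$ takes the place of any missing entry. Put the value $g_j$ on both arcs of column $j$. The net outflow at $v^\pm$ is $\pm(Cg)_v=0$, so we have a nonzero circulation.

This circulation contains a conforming cycle, that is, a nonzero conforming circulation with values in $\{0,\pm1\}$. Let $a_j$ be the sum of its values on the two arcs of column $j$. Then $a$ is nonzero, conforms to $g$, and has $\|a\|_\infty\le2$. Also $(Ca)_v=0$, since this is the net outflow of the cycle at $v^+$ minus that at $v^-$. Hence $a$ is an integer multiple of $g$, and $\|g\|_\infty\le2$.

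For general $h$, let $C_1$ consist of the $h$ exceptional rows and $C_0$ of the others. Let $Y$ be the space of vectors in $\ker C_0$ whose support lies in that of $g$. Since $Y\cap\ker C_1=\mathbb Rg$, the dimension $r$ of $Y$ is at most $h+1$. Choose a basis $g_1,\dots,g_r$ of $Y$ consisting of circuits of $C_0$. The integer matrix with columns $C_1g_i$ has rank $r-1$, and its entries have absolute value at most $2q$. By Cramer's rule, it has a nonzero integer kernel vector $\lambda$ with $\|\lambda\|_\infty\le h!\,(2q)^h$. Then $\sum_i\lambda_ig_i$ is a nonzero integer multiple of $g$ and satisfies the claimed bound.
\end{proof}

\begin{lemma}\label{lem:prox}
Let $Z\subseteq X_p$ meet all $\mu$-thick triples, and let $x^*$ be an optimal solution of the linear relaxation of \eqref{eq:ilp}. Then \eqref{eq:ilp} has an optimal solution $x$ with $\|x-x^*\|_\infty\le\rho$, for an explicit $\rho=\mu m^{O(|Z|+1)}$.
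\end{lemma}
\begin{proof}
Call a column of $A$ \emph{heavy} if it has at least three ones outside the rows of $Z$, and \emph{light} otherwise. Every heavy column $j$ has $u_j\le\mu$.

Choose an optimal integer solution $x$ minimizing $\|x-x^*\|_1$. Put $\delta=x-x^*$, $y=Ax-d$ and $y^*=Ax^*-d$. The heavy coordinates of $\delta$ have absolute value at most $\mu$. Hence $\eta=A_{\rm heavy}\delta_{\rm heavy}$ satisfies $\|\eta\|_1\le\mu\nu$, where $\nu=O(m)$ is the number of ones in $A$. The vector $(\delta_{\rm light},\,y-y^*,\,\eta)$ lies in the kernel of
\[
C=[\,A_{\rm light}\mid-I\mid I\,],
\]
which has $q=O(m)$ columns. Write it as $\sum_i\lambda_ig_i$, with at most $q$ conforming circuits $g_i$ and all $\lambda_i>0$. By Lemma~\ref{lem:circuit}, $\|g_i\|_\infty\le\kappa$, where $\kappa=2(|Z|+1)!\,(2q)^{|Z|}$.

Consider first the circuits whose third block is nonzero. They are integral and do not cancel, so their coefficients sum to at most $\|\eta\|_1\le\mu\nu$.

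Now consider a circuit $g_i=(a,b,0)$, and extend $a$ by zeros on the heavy columns. Then $Aa=b$, and so $a\ne0$. Suppose that $\lambda_i\ge1$. By conformity, $x-a$ and $x^*+a$ lie coordinatewise between $x$ and $x^*$. Their slacks $y-b$ and $y^*+b$ lie between $y$ and $y^*$. Both points are therefore feasible for the relaxation. Optimality of $x^*$ gives $\sum_ja_j\ge0$. Thus $x-a$ is an optimal integer solution strictly closer to $x^*$, a contradiction. Hence $\lambda_i<1$.

Altogether, $\sum_i\lambda_i\le\mu\nu+q$, and we can take $\rho=(\mu\nu+q)\kappa$. Since $|Z|\le m$, this is $\mu m^{O(|Z|+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\textit{Algorithm.}
\begin{enumerate}[label=Step \arabic*,leftmargin=16mm,noitemsep]
\item Let $Z$ be the union of a maximal family of disjoint $\mu$-thick triples. It meets all such triples, and $|Z|\le3h$.
\item Solve the linear relaxation of \eqref{eq:ilp}, obtaining $x^*$. Restrict each $x_j$ to the integers of $[0,u_j]$ within distance $\rho$ of $x_j^*$. Shift each range to start at zero, and adjust $d$ and the objective accordingly.
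\item Solve the restricted program on a nice tree decomposition of the incidence graph of $A$.
\end{enumerate}

\textit{Correctness.} By Lemma~\ref{lem:prox}, Step~2 preserves the optimum. Step~3 is the usual dynamic program for incidence treewidth~\cite{GOR}. A state records the value of each column in the bag and, for each row in the bag, the total contribution of the columns already forgotten. The table stores the least cost of the forgotten columns. When a column is forgotten, its value is added to the cost and to the totals of its adjacent rows in the bag. When a row is forgotten, we check its constraint using its total and the columns still in the bag. At a join node, the column values must agree, and the totals and costs are added.

\textit{Running time.} By Lemma~\ref{lem:sparse} and a constant-factor approximation of treewidth~\cite[Chapter~7]{Cyg}, we find a decomposition of width $O(\sqrt m)$ in time $2^{O(\sqrt m)}n^{O(1)}$. Column values are at most $2\rho$, and row totals are $O(m\rho)$. So Step~3 takes time $(m\rho)^{O(\sqrt m)}n^{O(1)}$, where $\rho=\mu m^{O(h+1)}$.
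\end{proof}

Taking $h=0$ and $\mu$ equal to the thickness gives the time $2^{O(\sqrt m\log(\mu m))}n^{O(1)}$. This matches Corollary~\ref{cor:trade} for every $\beta$, and it is never more than $n^{O(\sqrt m)}$.

\begin{corollary}\label{cor:apex}
Fix integers $a\ge0$ and $t\ge3$. On networks that become $K_{3,t}$-minor-free after deleting at most $a$ vertices, \Difr\ can be solved in time $2^{O(\sqrt m\log m)}n^{O(1)}$. This includes planar networks and networks embeddable in any fixed surface.
\end{corollary}
\begin{proof}
These networks exclude $K_{a+t+3}$ as a minor. Take $\mu=a+t$. A $\mu$-thick triple avoiding the deleted vertices would form a $K_{3,t}$ with $t$ of its undeleted common out-neighbors. So Theorem~\ref{thm:sub} applies with $h=a$. By Euler's formula, a graph of Euler genus $g$ has no $K_{3,2g+3}$ minor.
\end{proof}

\section{Conclusion}
The dependence of \Difr\ on the number of vertices under illusion can be lowered to $2^{O(m)}$ when any fixed minor is excluded, and to $2^{O(\sqrt m\log m)}$ when that minor is $K_{3,t}$. Under Weak ETH, it cannot be lowered to $2^{m^{1-\eps}}$ when the minor is $K_5$. Thus a fixed surface and a fixed number of apex vertices preserve the square root, whereas gluing along triangles does not.

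We leave two questions open. First, what is the exponent for an arbitrary excluded minor? A first unresolved case is a planar network to which large sets of twins, each with three in-neighbors, are attached along a single face. Second, can the logarithm in Corollary~\ref{cor:apex} be removed on planar networks?

\end{document}
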